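# A short proof that Nguyen's ATSP relaxation is within a factor 3 of Held–Karp

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen introduced an LP relaxation of the metric Asymmetric Traveling Salesman Problem (ATSP) that merges the balance and connectivity conditions of the Held–Karp relaxation into one family of inequalities. His main theorem says that the two relaxations are equivalent up to a constant factor. We give a short proof that assumes only the max-flow min-cut theorem. Once the root is deleted, Nguyen's inequalities imply directly that a solution has enough capacity to carry its own imbalance. One maximum flow then turns it into a Held–Karp solution on the same support, at no more than 3 times the cost. For integral solutions the factor is 2. Both factors are best possible for this conversion.

**Key words:** ATSP, Held–Karp relaxation, network flows

## 1 Introduction

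An instance of the metric ATSP is a complete directed graph with nonnegative edge costs satisfying the triangle inequality. The task is to find a cheapest Hamiltonian cycle. The standard lower bound is the relaxation of Held and Karp [8]. Nguyen [12] proposed a weaker relaxation with sparser extreme points, and proved that it loses only a constant factor. This paper simplifies the proof of that theorem.

**Notation.** Let $G=(V,E)$ be a directed graph without loops on $n\ge2$ vertices, with a root $r$ and costs $c\ge 0$. For a vector $x$ on $E$, put $c(x)=\sum_e c_ex_e$. We write $\mathrm{in}_x(S)$ and $\mathrm{out}_x(S)$ for the total value of $x$ on the edges entering and leaving $S\subseteq V$. (In [12] these are $x(\delta^+(S))$ and $x(\delta^-(S))$.) For a function $d$ on vertices, $d(S)=\sum_{v\in S}d(v)$. Since the edges inside $S$ cancel,

$$\mathrm{out}_x(S)-\mathrm{in}_x(S)=\sum_{v\in S}\big(\mathrm{out}_x(v)-\mathrm{in}_x(v)\big).$$

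We call $x$ *balanced* if $\mathrm{in}_x(v)=\mathrm{out}_x(v)$ at every vertex. The same equality then holds for every set. Statements about running time assume rational input.

**The two LPs.** The Held–Karp relaxation minimizes $c(y)$ over $y\ge0$ subject to

$$y \text{ is balanced},\qquad \mathrm{in}_y(S)\ge1\quad(\emptyset\ne S\subseteq V-r). \tag{1}$$

Nguyen's relaxation minimizes $c(x)$ over $x\ge0$ subject to

$$\mathrm{in}_x(r)=\mathrm{out}_x(r)=1,\qquad 2\,\mathrm{in}_x(S)-\mathrm{out}_x(S)\ge1\quad(\emptyset\ne S\subseteq V-r). \tag{2}$$

**Our results.** We prove all of Theorem 1 of [12], including its claims about support, integrality and running time.

The main part converts a solution $x$ of (2) into a solution of (1). The proof in [12] prepares for this with two lemmas, each of which compares a set $S$ with $V-r-S$. The first bounds every cut below by $1/3$ in both directions. The second bounds the ratio of the two directions by 8. Hoffman's circulation theorem [9] then gives the factor 24.

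We need neither lemma. Read the inequality in (2) as

$$\mathrm{out}_x(S)-\mathrm{in}_x(S)\le \mathrm{in}_x(S)-1.$$

The left side is the inflow that $S$ lacks. The root sends out only one unit, so the right side is at most the capacity entering $S$ from vertices other than the root. Hence the imbalance can be repaired by a flow in $G-r$. Connectivity is checked afterwards, in one line, using the fact that the repaired vector is balanced. Each step uses the constraint of a single set, and the resulting factor is 3, or 2 for integral $x$.

The other part of the theorem shortcuts a solution of (1) at the root, and needs a metric instance. The shortcutting is asserted in [12] without details, and we include a proof. In Section 3 we show that both factors are optimal. We also find the optimal factor in the fractional conversion for the weighted versions of (2) suggested in [12].

**Related work.** The LP (2), the theorem, and the plan of finding a balanced vector between two multiples of $x$ are all Nguyen's. Our comparisons refer to the conference version [12]. Of the journal version [13] we have seen only the abstract, which does not specify a constant, so we claim no priority over it for the constants. Nguyen's results on extreme points and their rounding are not treated here.

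Lemma 1 below is Gale's supply–demand theorem [6], an equivalent form of Hoffman's theorem. We include its standard derivation from maximum flows. Ene, Miller, Pachocki and Sidford [3, Theorem 2.3] state the general equivalence between bounded cut ratios, circulations within a factor of the capacities, and routing the imbalance. The possibility of shortcutting at the root also follows from the splitting-off theorems of Mader [11], Frank [5] and Jackson [10], and we claim no novelty for that part.

Svensson, Tarnawski and Végh [14] proved that the Held–Karp relaxation has a constant integrality gap. Recent preprints bound it by 14.7 [15] and by 12.27 [7]. Our proofs do not use these results.

## 2 One flow turns a solution of Nguyen's LP into a Held–Karp solution

**Theorem 1.**

*(i) Suppose $G$ is complete and $c$ satisfies the triangle inequality. From a solution of (1) we can find, in polynomial time, a solution of (2) of no greater cost.*

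*(ii) In any directed graph, from a solution $x$ of (2) we can find, in polynomial time, a solution $y$ of (1) with $y\le3x$. If $x$ is integral, we can find an integral solution $y\le2x$. In particular, $y$ lies on the support of $x$, and $c(y)\le3c(x)$ or $c(y)\le2c(x)$, respectively.*

Our only tool is the max-flow min-cut theorem [4, 2]. It says that the maximum value of an $s$–$t$ flow equals the least capacity entering a set that contains $t$ but not $s$. Moreover, a maximum flow can be found in polynomial time, and can be taken integral if the capacities are integral. We first put it in the form needed for (ii).

**Lemma 1 (Gale).** *Let a directed graph on a vertex set $W$ have capacities $x\ge0$ and vertex demands $d$. Suppose $d(W)=0$ and $d(S)\le\mathrm{in}_x(S)$ for all $S\subseteq W$. Then we can find, in polynomial time, a vector $0\le z\le x$ with $\mathrm{in}_z(v)-\mathrm{out}_z(v)=d(v)$ for all $v\in W$. It is integral if $x$ and $d$ are.*

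*Proof.* Add a source $s$ and a sink $t$. Add an edge $sv$ of capacity $-d(v)$ whenever $d(v)<0$, and an edge $vt$ of capacity $d(v)$ whenever $d(v)>0$. The edges at $s$ and the edges at $t$ have the same total capacity $D$. For $S\subseteq W$, the capacity entering $S\cup\{t\}$ is $D+\mathrm{in}_x(S)-d(S)\ge D$. So a maximum flow saturates all the new edges, and we let $z$ be its restriction to the old ones. □

*Proof of Theorem 1.* **(i)** Let $y$ satisfy (1), and put $k=\mathrm{in}_y(r)=\mathrm{out}_y(r)$. The constraint for $V-r$ gives $k\ge1$. If $k=1$, then $y$ satisfies (2), because $2\,\mathrm{in}_y(S)-\mathrm{out}_y(S)=\mathrm{in}_y(S)\ge1$.

If $k>1$, pick $u$ with $y_{ur}>0$. By (1) and max-flow min-cut, there is an $r$–$u$ flow $f\le y$ of value 1 that uses no edge entering $r$. It leaves $k-1$ units unused on the edges out of $r$. So we can greedily choose numbers $0\le\varepsilon_v\le y_{rv}-f_{rv}$, for $v\ne r$, with sum $\min(y_{ur},k-1)$. For each $v$, subtract $\varepsilon_v$ from $y_{ur}$ and from $y_{rv}$, and add it to $y_{uv}$ if $v\ne u$.

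This keeps $y$ balanced and does not increase its cost. A set $S\subseteq V-r$ that misses $u$ keeps its in-degree. A set that contains $u$ still has in-degree at least 1, since we still have $y\ge f$. Thus (1) holds, and now $k=1$ or $y_{ur}=0$. No edge entering $r$ ever gains value, so we reach $k=1$ within $n-1$ such steps. The steps introduce no new denominators, so the running time is polynomial.

**(ii)** Let $x$ satisfy (2), and put $d(v)=\mathrm{out}_x(v)-\mathrm{in}_x(v)$. Since $d(V)=d(r)=0$, we have $d(V-r)=0$. For nonempty $S\subseteq V-r$, the constraints (2) give

$$d(S)\ \le\ \mathrm{in}_x(S)-1\ \le\ \mathrm{in}_x(S)-\sum_{v\in S}x_{rv}. \tag{3}$$

The last expression is the capacity entering $S$ in $G-r$. Apply Lemma 1 in $G-r$, and extend the resulting $z$ by zero on the edges at $r$. Then $w=x+z$ is balanced and $x\le w\le2x$. Hence, for nonempty $S\subseteq V-r$,

$$3\,\mathrm{in}_w(S)\ =\ 4\,\mathrm{in}_w(S)-\mathrm{out}_w(S)\ \ge\ 4\,\mathrm{in}_x(S)-2\,\mathrm{out}_x(S)\ \ge\ 2. \tag{4}$$

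So $y=\frac32w\le3x$ satisfies (1). If $x$ is integral, then so is $w$, and (4) forces $\mathrm{in}_w(S)\ge1$. In that case take $y=w\le 2x$. □

**Note.** The two cut estimates of [12] now follow from the theorem's proof instead of preceding it. Since $w$ is balanced and $x\le w\le2x$, inequality (4) shows that every cut has $x$-value at least $1/3$ in each direction. Also, the two directions differ by a factor of at most 2, where [12] has 8.

**Corollary 1.** *On a metric instance, the optimal values $L_1$ of (1) and $L_2$ of (2) satisfy $L_2\le L_1\le3L_2$. Thus the integrality gap of (2), measured against the optimal tour, is between one and three times that of (1). From an integral solution $x$ of (2) we can find, in polynomial time, a Hamiltonian cycle of cost at most $2c(x)$.*

*Proof.* The inequalities follow from Theorem 1. For the last claim, take the integral $y$ from (ii), and run the procedure of (i) with each vertex in turn as the root. This is allowed because, by balance, (1) does not depend on the choice of root. The procedure preserves integrality and increases no degree. It ends with an integral solution of (1) in which every in-degree and out-degree is 1, that is, a Hamiltonian cycle. □

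## 3 The constants are best possible

Nguyen also suggests combining balance and connectivity with arbitrary positive weights $a,b$, and leaves the optimization of the resulting constants open. With $\lambda=a/b$, the constraints on $x\ge0$ become

$$\mathrm{in}_x(r)=\mathrm{out}_x(r)=1,\qquad(1+\lambda)\,\mathrm{in}_x(S)-\mathrm{out}_x(S)\ge\lambda\quad(\emptyset\ne S\subseteq V-r). \tag{5}$$

The case $\lambda=1$ is (2). Both examples below use the same costs on a complete graph: an edge costs 1 if it leaves a specified vertex $u$, and 0 otherwise. These costs satisfy the triangle inequality, and $c(y)=\mathrm{out}_y(u)$.

**Theorem 2.** *Let $\lambda>0$. For every solution $x$ of (5) there is a solution $y\le(2+\lambda)x$ of (1). On some metric instance, the optimum of (1) is exactly $2+\lambda$ times the optimum of (5). In particular, the factor 3 in Theorem 1 is optimal.*

*Proof.* In place of (3) we have $d(S)\le\lambda\big(\mathrm{in}_x(S)-\sum_{v\in S}x_{rv}\big)$. Lemma 1, with capacities $\lambda x$ in $G-r$, gives a balanced $w$ with $x\le w\le(1+\lambda)x$. In place of (4) we have

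$$\lambda(2+\lambda)\,\mathrm{in}_w(S)=(1+\lambda)^2\,\mathrm{in}_w(S)-\mathrm{out}_w(S)\ge(1+\lambda)\big((1+\lambda)\,\mathrm{in}_x(S)-\mathrm{out}_x(S)\big)\ge(1+\lambda)\lambda.$$

So $y=\frac{2+\lambda}{1+\lambda}\,w$ is as required.

For the second claim, take $V=\{r,u,v\}$ and

$$x_{rv}=x_{vr}=1,\qquad x_{vu}=\frac{1+\lambda}{2+\lambda},\qquad x_{uv}=\frac1{2+\lambda},$$

with all other values zero. The root constraints hold, and each of $\{u\}$, $\{v\}$ and $\{u,v\}$ satisfies (5) with equality. We have $c(x)=1/(2+\lambda)$, whereas every solution $y$ of (1) has $c(y)=\mathrm{out}_y(u)=\mathrm{in}_y(u)\ge1$. □

**Theorem 3.** *Some metric instance has an integral solution $x$ of (2) with $c(x)=1$ such that every solution of (1) on the support of $x$ costs at least 2.*

*Proof.* Take $V=\{r,u,v,p,q\}$. Let $x$ be 1 on the edges $rv$, $vr$, $uv$, $vp$, $pu$, $vq$, $qu$, and 0 elsewhere. Then $c(x)=1$ and the root constraints hold. The only nonzero values of $d=\mathrm{out}_x-\mathrm{in}_x$ are $d(v)=1$ and $d(u)=-1$.

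We must check $\mathrm{in}_x(S)\ge1+d(S)$ for nonempty $S\subseteq V-r$. If $v\in S$ and $u\notin S$, then $d(S)=1$ and both $rv$ and $uv$ enter $S$. Otherwise $d(S)\le0$, and the inequality holds because the support is strongly connected.

A solution $y$ of (1) on this support has $y_{pu}=\mathrm{out}_y(p)\ge1$, and likewise $y_{qu}\ge1$. Hence $c(y)=\mathrm{out}_y(u)=\mathrm{in}_y(u)\ge2$. □
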